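# Finite-shot capacity bounds for data re-uploading quantum circuits

Claude

*Autonomous unpublished manuscript*

**Keywords:** quantum circuit learning, data re-uploading, fat-shattering dimension, branching programs

## Abstract

The Vapnik–Chervonenkis (VC) dimension of a quantum circuit refers to exact expectation values, but a device returns finitely many measurement shots. We ask how many points a data re-uploading circuit with $n$ qubits and $L$ encoding layers can label arbitrarily with $S$ shots. We prove a lower bound of order $\min\{2^nL^2S,\ 4^nL\log(2+L/2^n)\}$. Classical probabilistic circuits with $n$ bits are limited to $O(n2^nLS)$. The quantum bound is optimal up to a logarithm when $LS\ge 2^n$. For $L\ge 2^{(1+\varepsilon)n}$, a single shot attains the VC dimension up to a constant factor. For $LS<2^n$, we prove an upper bound of the same order only for stable training rules. The construction also computes every Boolean function of $d$ bits, without error, by a quantum branching program of size $O(d\,2^{2d/3})$. Classically, almost every function needs size $\Omega(2^d/d)$.

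## 1. Introduction

Quantum circuit learning uses a variational circuit as a prediction model [1]. In an encoding-first circuit the input enters once, at the start. In a data re-uploading circuit it enters repeatedly, between trainable unitaries [2]. Re-uploading was proposed as a way to trade qubits for depth, and a basic question is how good this trade is.

Chen *et al* [3] proved that a circuit which uploads the $i$th of $d$ features $n_i$ times has VC dimension at most $\prod_i(2n_i+1)$. They also gave a circuit of VC dimension at least $2d+1$. They left open the gap between these bounds, the role of the trainable parameters, and the effect of finite readout samples.

Finite readout matters. The observable of an encoding-first circuit has about $4^n$ parameters. Cheng, Hsieh and Yeh [4] showed that it shatters only $O(2^n/\gamma^2)$ points with margin $\gamma$, which corresponds to $O(2^nS)$ points with $S$ shots; see also [5]. A classical stochastic layer loses a similar factor. This suggests that each re-uploading layer should add about $2^n$ usable bits. We show that it can add about $4^n$.

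Earlier upper bounds count frequencies [3, 6] or trainable gates [7–9]. A lower bound in terms of trainable gates is reported in [10]. Gate counts do not tell us how many gates are useful between two uploads, as the encoding-first case shows. In the theory of quantum branching programs, advantages in memory are known for particular functions and for very small widths [11–14]. For arbitrary functions, the constructions we know use width $2^d$ [11] or about $2^d$ steps [15], and combining them stores about $2^nL$ bits.

Our results are compared in the following table.

| Model | Points labelled arbitrarily with $S$ shots |
|---|---|
| Encoding-first, $n$ qubits [4] | $O(2^nS)$ |
| Classical, $n$ bits, $L$ layers | $O(n2^nLS)$ |
| Re-uploading, $LS\le 2^n$ | $\Omega(2^nL^2S)$ |
| Re-uploading, $LS\ge 2^n$ | $\Omega(4^nL)$ and $O(4^nL\log L)$ |
| Re-uploading, $L\ge 2^{(1+\varepsilon)n}$, any $S$ | $\Theta(4^nL\log L)$ |

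At large depth, $n$ qubits thus have the capacity of roughly $2n$ classical bits. The separation is unconditional, and it applies to almost all Boolean functions. To our knowledge, it gives the first improvement in the exponent of the size of quantum branching programs for arbitrary functions.

The idea is the following. A unitary of dimension about $M$ can hold $M^2$ signs in entries of size $M^{-1/2}$. We convert an addressed entry into a rotation of one qubit, exactly, and restore the rest of the register. Rotations from different layers then add. A Walsh code spreads each label over $T$ layers, so that they hold $M^2T$ labels and each label produces an angle of order $\sqrt{T/M}$. We borrow three techniques: exact amplitude amplification [16, 17], Gray code synthesis of diagonal unitaries [15], and digit extraction [18].

Section 2 fixes the model and collects the tools. Section 3 proves the capacity bounds. Section 4 derives consequences and describes what remains open.

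## 2. Preliminaries

### 2.1. Quantum circuit learning

The input is $\vec x\in[-1,1]^d$. An *encoding layer* $E(\vec x)$ acts on each of the $n$ qubits either as the identity or as $R_Y(\pi x_i)=e^{-\mathrm i\pi x_iY/2}$ for some $i$. An *architecture of depth $L$* is a list $E_1,\dots,E_L$ of encoding layers. The parameters $\theta=(U_0,\dots,U_L)$ are arbitrary $n$-qubit unitaries, and

$$|\psi_\theta(\vec x)\rangle=U_LE_L(\vec x)\cdots U_1E_1(\vec x)U_0|0\rangle^{\otimes n},\qquad f_\theta(\vec x)=\langle\psi_\theta(\vec x)|Z_1|\psi_\theta(\vec x)\rangle. \tag{1}$$

This is the model of [3] with a linear encoding map and an unrestricted variational part. We write $n_i$ for the number of gates containing $x_i$, and $\|\cdot\|$ for the operator norm.

For a bit $v$ we have $R_Y(\pi v)=(-\mathrm iY)^v$. Hence, for a string $a$ of input bits, one encoding layer between fixed unitaries implements $X^a=\bigotimes_jX^{a_j}$ up to a global phase.

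A *classical circuit* has a register of $n$ bits, initially zero. It alternates $L+1$ arbitrary trainable stochastic matrices with $L$ fixed stochastic matrices, which may depend on $\vec x$ in any way. Its output $f_\theta(\vec x)$ is the mean of $(-1)^{\text{first bit}}$. This includes the circuit (1) with all qubits measured before and after each encoding layer. Both models have $\Theta(4^nL)$ real parameters.

### 2.2. Statistical learning theory

An architecture *$\gamma$-shatters* $\vec x_1,\dots,\vec x_N$ if for every $y\in\{\pm1\}^N$ there is $\theta$ with $y_jf_\theta(\vec x_j)\ge\gamma$ for all $j$. This is fat-shattering with threshold zero [19]. Let $d_\gamma(n,L)$ be the largest such $N$ over all input dimensions and all architectures with $n$ qubits and depth $L$. Define $d_\gamma^{\rm cl}(n,L)$ in the same way for classical circuits. Let $d_{VC}(n,L)$ be the largest VC dimension of $\{\operatorname{sgn}f_\theta\}$ over the quantum architectures.

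The margin measures the cost of readout. Take the majority of an odd number $S$ of shots. It equals $y$ with probability at least $2/3$ if $yf_\theta(\vec x)\ge\min\{1/2,\,2/\sqrt S\}$, where the second threshold comes from Hoeffding's inequality. By Pinsker's inequality, this success probability requires $yf_\theta(\vec x)\ge 1/(5\sqrt S)$. The capacity with $S$ shots is therefore described by $d_\gamma$ with $\gamma=\Theta(S^{-1/2})$.

We use three standard facts [19, 20].

* **(F1)** If $f_\theta(\vec x)$ is, for each $\vec x$, a polynomial of degree at most $k$ in $P$ real parameters, then $\{\operatorname{sgn}f_\theta\}$ has VC dimension at most $2P\log_2(12k)$.
* **(F2)** A subset of $\{\pm1\}^N$ with more than $2^{N-1}$ elements shatters a set of at least $N/2$ coordinates (Sauer–Shelah).
* **(F3)** For finite $V\subset[-1,1]^N$ and uniform $y\in\{\pm1\}^N$, we have $\mathbb E\max_{v\in V}y\cdot v\le\sqrt{2N\ln|V|}$ (Massart).

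## 3. Main result

We first record the two upper bounds against which the construction is measured. Both follow from standard arguments, and the first uses the method of [7].

**Theorem 1 (Upper bounds for quantum and classical circuits).** *For all $n,L\ge1$ and $\gamma>0$,*

$$d_\gamma(n,L)\le d_{VC}(n,L)\le 4(L+1)4^n\log_2\big(24(L+1)\big), \tag{2}$$

$$d^{\rm cl}_\gamma(n,L)\le 2n2^n(L+1)/\gamma^2. \tag{3}$$

**Proof.** The output (1) has degree at most $2(L+1)$ in the $2(L+1)4^n$ real and imaginary parts of the entries of $\theta$. So (F1) gives (2).

A stochastic matrix on $\{0,1\}^n$ is a convex combination of the $2^{n2^n}$ deterministic maps. The classical output is linear in each trainable matrix. It therefore lies in the convex hull of $2^{n2^n(L+1)}$ fixed functions with values in $[-1,1]$. If $N$ points are $\gamma$-shattered, (F3) gives $\gamma N\le\sqrt{2Nn2^n(L+1)}$, which is (3). □

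**Theorem 2 (Finite-shot lower bound for quantum circuits).** *There is an absolute constant $\kappa>0$ such that, for all $n\ge3$, $L\ge152$ and $0<\gamma\le1/2$,*

$$d_\gamma(n,L)\ \ge\ \kappa\min\left\{\frac{2^nL^2}{\gamma^2},\ \ 4^nL\log_2\Big(2+\frac L{2^n}\Big)\right\}. \tag{4}$$

*At most $2n+\log_2L$ features are needed. In particular, (2) and (4) agree up to a factor $O(\log L)$ when $L\ge\gamma^22^n$. For fixed $\varepsilon>0$ and $L\ge2^{(1+\varepsilon)n}$, both $d_{1/2}(n,L)$ and $d_{VC}(n,L)$ are $\Theta(4^nL\log L)$.*

The proof uses four lemmas. Throughout, $m,r\ge0$ are integers, $M=2^m$ and $T=2^r$. We split $m+3$ qubits into a *signal* qubit and a *workspace* $\mathbb C^4\otimes\mathbb C^M$. The factor $\mathbb C^M$ is the address register. Put

$$|w\rangle=\tfrac1{\sqrt2}\big(|0\rangle|0\rangle^{\otimes m}+|2\rangle|+\rangle^{\otimes m}\big).$$

A circuit *applies* a one-qubit unitary $V$ if it maps $|\xi\rangle|w\rangle$ to $(V|\xi\rangle)|w\rangle$ for all $\xi$, up to a phase independent of $\xi$. Such circuits can be concatenated.

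Suppose that a circuit applies $e^{\mathrm i\varphi Z}$. Start the signal in $|+\rangle$ and measure $X$ or $-Y$ on it. The output is $\cos2\varphi$ or $\sin2\varphi$, respectively. The preparation and the change of measurement basis are absorbed into $U_0$ and $U_L$.

**Lemma 1 (Exact lookup of a matrix entry).** *There is an architecture of depth 6 on $m+3$ qubits with the following property. For every real $M\times M$ matrix $A$ with $\|A\|\le1/2$, some choice of parameters applies $e^{\mathrm iA_{ab}Z}$ on every input $(a,b)\in\{0,1\}^m\times\{0,1\}^m$.*

**Proof.** Fix $s=\pm1$ and define $B$ entrywise by $B_{ab}=e^{\mathrm isA_{ab}}-1$. The $k$th entrywise power of $A$ is a submatrix of $A^{\otimes k}$, so it has norm at most $\|A\|^k$. Summing the exponential series gives $\|B\|\le e^{1/2}-1<1$. Hence

$$W_s=\begin{pmatrix}B&(I-BB^\dagger)^{1/2}\\ (I-B^\dagger B)^{1/2}&-B^\dagger\end{pmatrix}\oplus I_{2M}$$

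is a unitary on the workspace. Its four block rows correspond to the basis $|0\rangle,\dots,|3\rangle$ of $\mathbb C^4$.

Let $G=X^aW_sX^b$, where $X^a$ and $X^b$ act on the address register. These operators fix $|+\rangle^{\otimes m}$, so

$$\zeta:=\langle w|G|w\rangle=\tfrac12(B_{ab}+1)=\tfrac12e^{\mathrm isA_{ab}}.$$

The modulus of $\zeta$ is $1/2$ for every address, so one round of amplitude amplification is exact. Explicitly, with $R=I-2|w\rangle\langle w|$,

$$G^\dagger RG|w\rangle=|w\rangle-2\zeta G^\dagger|w\rangle,$$

$$GRG^\dagger RG|w\rangle=(4|\zeta|^2-1)G|w\rangle-2\zeta|w\rangle=-e^{\mathrm isA_{ab}}|w\rangle.$$

Now replace $W_s$ by $|0\rangle\langle0|\otimes W_{+1}+|1\rangle\langle1|\otimes W_{-1}$, controlled by the signal. The circuit then applies $e^{\mathrm iA_{ab}Z}$. Each of the three factors $G$, $G^\dagger$, $G$ uses two encoding layers. □

A *table* is a real function $\varphi(a,b,c)$ of $a,b\in\{0,1\}^m$ and $c\in\{0,1\}^r$. For $t\in\{0,1\}^r$, define the $M\times M$ matrix $A_t$ and the norm $\|\varphi\|_*$ by

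$$A_t(a,b)=\frac1T\sum_c(-1)^{c\cdot t}\varphi(a,b,c),\qquad \|\varphi\|_*=\max_t\|A_t\|.$$

Fourier inversion and Parseval's identity give

$$\varphi(a,b,c)=\sum_t(-1)^{c\cdot t}A_t(a,b),\qquad \sum_tA_t(a,b)^2=\frac1T\sum_c\varphi(a,b,c)^2. \tag{5}$$

**Lemma 2 (Coherent addition of layers).** *For every integer $q\ge1$ there is an architecture of depth $(6q+1)T$ on $m+3$ qubits with the following property. For every table with $\|\varphi\|_*\le q/2$, some choice of parameters applies $e^{\mathrm i\varphi(a,b,c)Z}$ on every input $(a,b,c)$.*

**Proof.** Repeating Lemma 1 $q$ times with the matrix $A_t/q$ applies $e^{\mathrm iA_t(a,b)Z}$. This settles $r=0$.

For $r\ge1$, take a cyclic Gray code $t_0,\dots,t_{T-1}$ on $\{0,1\}^r$, with $t_0=t_T=0$. For $k=0,\dots,T-1$, apply $e^{\mathrm iA_{t_k}(a,b)Z}$ and then $X^{c\cdot(t_k\oplus t_{k+1})}$ to the signal. The last exponent is a single bit of $c$, so this gate costs one layer. Regrouping the $X$ gates and using (5), the total operation is

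$$\prod_tX^{c\cdot t}e^{\mathrm iA_t(a,b)Z}X^{c\cdot t}=\exp\Big(\mathrm i\sum_t(-1)^{c\cdot t}A_t(a,b)Z\Big)=e^{\mathrm i\varphi(a,b,c)Z}.\qquad\square$$

**Lemma 3 (Random tables).** *Let the entries of $\varphi$ be independent, of mean zero, and at most $\beta$ in absolute value. With probability greater than $1/2$,*

$$\|\varphi\|_*\le8\beta\sqrt{(M+r)/T}.$$

**Proof.** For fixed real unit vectors $u,v$, the quantity $u^\top A_tv$ is a sum of independent centred terms whose squared bounds add up to $\beta^2/T$. By Hoeffding's inequality, it exceeds $\tau=4\beta\sqrt{(M+r)/T}$ with probability at most $e^{-8(M+r)}$.

The unit sphere of $\mathbb R^M$ has a $1/4$-net of at most $9^M$ points. The norm $\|A_t\|$ is at most twice the maximum of $u^\top A_tv$ over pairs of net points [21]. Therefore

$$\mathbb P\big[\|\varphi\|_*>2\tau\big]\le 2^r\,81^Me^{-8(M+r)}<1/2.\qquad\square$$

When $T\gg M$, Lemma 3 allows angles much larger than $2\pi$. We use this room to store several labels in each angle.

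**Lemma 4 (Several labels per angle).** *Let $J\ge1$ be an integer and $r\ge m+36J+16$. Some architecture of depth $25T$ on $m+3$ qubits $\frac12$-shatters $JM^2T$ points.*

**Proof.** The points are $(a,b,c,u_j)$ for $1\le j\le J$. The extra feature $u_j\in[0,1/2)$ is defined by $\cos\pi u_j=s_j:=8^{1-j}$. Write an arbitrary labelling as $(-1)^{z_j(a,b,c)}$ with $z_j\in\{0,1\}$, and put

$$\varphi(a,b,c)=\frac\pi2\,\eta(a,b,c)\sum_{k=1}^J8^{k-1}z_k(a,b,c),\qquad\eta(a,b,c)\in\{\pm1\}.$$

In $2s_j\varphi$, the terms with $k>j$ are multiples of $2\pi$. The terms with $k<j$ add up to less than $\pi/7$ in absolute value. For every choice of $\eta$, it follows that

$$(-1)^{z_j}\cos(2s_j\varphi)\ge\cos(\pi/7)>0.9. \tag{6}$$

We have $|\varphi|\le\beta:=8^J$. Also $M+r\le M(2+r-m)\le M2^{(r-m)/2}$, so

$$\sqrt{(M+r)/T}\le2^{-(r-m)/4}\le\beta^{-3}/16.$$

Apply Lemma 3 with independent uniform signs $\eta$, and fix signs for which $\|\varphi\|_*\le1/(2\beta^2)$. By (5), for all $a,b$,

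$$\sum_t|A_t(a,b)|^3\le\|\varphi\|_*\,\beta^2\le1/2. \tag{7}$$

It remains to multiply the angle by $s_j$. Let

$$\Sigma_\pm=R_Y(\pm\pi u_j)\,Z\,R_Y(\mp\pi u_j),\qquad Q(\alpha)=e^{\mathrm i\alpha\Sigma_+/4}e^{\mathrm i\alpha\Sigma_-/2}e^{\mathrm i\alpha\Sigma_+/4}.$$

Then $(\Sigma_++\Sigma_-)/2=s_jZ$. The symmetric product $Q(\alpha)$ agrees with $e^{\mathrm i\alpha s_jZ}$ to second order at $\alpha=0$. Both have third derivative of norm at most one, so

$$\|Q(\alpha)-e^{\mathrm i\alpha s_jZ}\|\le|\alpha|^3/3.$$

Since $R_Y(-\pi u)=ZR_Y(\pi u)Z$, each factor of $Q(A_t(a,b))$ can be applied with one use of Lemma 1 and two more layers. So $Q(A_t(a,b))$ costs 24 layers. Use it in place of $e^{\mathrm iA_t(a,b)Z}$ in the proof of Lemma 2.

The resulting circuit has depth $25T$. By (7), it applies a unitary within $1/6$ of $e^{\mathrm is_j\varphi Z}$. Its output is then within $1/3$ of $\cos(2s_j\varphi)$, and by (6) the margin exceeds $1/2$. □

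**Proof of Theorem 2.** Spare qubits can select between independent copies of a circuit. Add $k$ qubits and $k$ input bits $\omega$. Write $|\omega\rangle$ on the new qubits with one layer, and let all later unitaries be block diagonal in $\omega$. Each block has its own parameters, so

$$d_\gamma(n+k,L+1)\ge2^kd_\gamma(n,L). \tag{8}$$

Next, take uniformly random labels $y(a,b,c)$ and set $\varphi=\frac12y\arcsin\gamma$. Then $|\varphi|\le\gamma$ and $\sin2\varphi=\gamma y$. Put

$$q=\big\lceil16\gamma\sqrt{(M+r)/T}\,\big\rceil\le9+16\gamma\sqrt{M/T},$$

where we used $r\le T$ and $\gamma\le1/2$. By Lemmas 2 and 3, one architecture of depth at most $55T+96\gamma\sqrt{MT}$ realizes more than half of all labellings with margin $\gamma$. By (F2), it $\gamma$-shatters at least $M^2T/2$ points.

Let $K=2^{n-3}$ and $\ell=L/152\ge1$. Using (8) with $2^k=K/M$, we obtain

$$d_\gamma(n,L)\ge KMT/2\qquad\text{whenever } M\le K,\quad T\le\ell,\quad MT\le\ell^2/\gamma^2.$$

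Let $P$ be the largest power of two not exceeding $\min\{K\ell,\ell^2/\gamma^2\}$. The choice $M=\min\{K,P\}$, $T=P/M$ meets all three conditions. Hence

$$d_\gamma(n,L)\ge\tfrac14\min\{K^2\ell,\ K\ell^2/\gamma^2\}.$$

This proves (4) when $\lambda:=\log_2(L/2^n)\le100$.

If $\lambda>100$, take $m=n-3$ and let $T$ be the largest power of two not exceeding $L/25$. Then $r-m\ge\lambda-3$, and Lemma 4 applies with $J=\lfloor(r-m-16)/36\rfloor\ge\lambda/80$. It gives $d_\gamma\ge d_{1/2}=\Omega(4^nL\lambda)$, which proves (4) in this case too.

The two constructions use $2m+r+k$ and $2m+r+1$ features, and both numbers are at most $2n+\log_2L$. Finally, the minimum in (4) is at least $4^nL$ when $L\ge\gamma^22^n$. When $L\ge2^{(1+\varepsilon)n}$, it equals its second term, and $\lambda\ge\frac{\varepsilon}{1+\varepsilon}\log_2L$. Comparison with (2) gives the last two assertions. □

If we give up the logarithmic factor, the readout error can be removed completely.

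**Theorem 3 (Exact computation of all Boolean functions).** *For all $n\ge3$ and $d\ge1$ there is an $n$-qubit architecture of depth*

$$L=O\left(\frac{2^d}{4^n}+\sqrt{\frac{2^d}{2^n}}+1\right) \tag{9}$$

*such that every function $y:\{0,1\}^d\to\{\pm1\}$ equals some $f_\theta$ on $\{0,1\}^d$. A single shot then returns $y(\vec x)$ with certainty.*

**Proof.** Put $\nu=n-3$ and choose

$$(m,r,k)=\begin{cases}(\nu,\ d-2\nu,\ 0)&d\ge2\nu,\\ (d-\nu,\ 0,\ 2\nu-d)&\nu\le d<2\nu,\\ (0,\ 0,\ d)&d<\nu.\end{cases}$$

Then $2m+r+k=d$ and $m+k\le\nu$. Moreover, $T=\max\{1,2^{d-2\nu}\}$ and $MT=\max\{1,2^{d-\nu}\}$.

Split $\vec x=(a,b,c,\omega)$ with $\omega\in\{0,1\}^k$, and write $y=(-1)^z$ with $z\in\{0,1\}$. For each $\omega$, consider the table $\varphi=\frac\pi2\eta z$, where the $\eta(a,b,c)$ are signs. Whatever the signs are, $e^{\mathrm i\varphi Z}=Z^z$ up to a phase. By Lemma 3, some choice of signs gives $\|\varphi\|_*\le4\pi\sqrt{(M+r)/T}$. Lemma 2 then applies $Z^z$ in depth $O(T+\sqrt{MT})$, with an architecture independent of $z$.

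Combine the circuits for the different $\omega$ as in (8), and erase $|\omega\rangle$ with one more layer. The result applies $Z^{z(\vec x)}$ to the signal and restores all other qubits. Starting the signal in $|+\rangle$ and measuring $X$ gives $y(\vec x)$. □

## 4. Discussions

### 4.1. Applicability of the bounds

A quantum branching program is a sequence of unitaries, each selected by one input bit, followed by a measurement [11, 12]. Its width is the dimension of its state space, and its size is width times length.

We compare it with acyclic classical programs. Each internal node of such a program reads one bit and moves to a later node, according to an arbitrary distribution that depends on the value read. Two sinks give the output, and the size is the number of nodes.

**Corollary 1 (Branching programs).** *Every Boolean function of $d$ bits is computed exactly by a quantum branching program of width $O(2^{d/3})$ and length $O(d\,2^{d/3})$, hence of size $O(d\,2^{2d/3})$. For all but a vanishing fraction of these functions, a classical program with error at most $1/3$ needs more than $2^d/(50d)$ nodes.*

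**Proof.** Take $n=\lceil d/3\rceil+3$ in Theorem 3, and split each encoding layer into at most $n$ single gates.

The classical bound is the usual counting argument. No node is visited twice, so all random choices can be made in advance. A program with $s$ nodes is thus a mixture of deterministic programs with $s$ nodes, of which there are at most $(ds^2)^s$. If it computes $y$ with error at most $1/3$, one of these agrees with $y$ on at least two thirds of the inputs. For random $y$, this has probability at most $(ds^2)^se^{-2^d/18}$. The bound tends to zero for $s=\lfloor2^d/(50d)\rfloor$, and smaller programs can be padded to this size. □

**Corollary 2 (Optimal depth).** *Fix $\varepsilon>0$ and let $\log_2d+3\le n\le(1/3-\varepsilon)d$. As $d\to\infty$, the least depth of an $n$-qubit architecture that $\frac12$-shatters $\{0,1\}^d$ is*

$$\Theta\left(\frac{2^d}{d\,4^n}\right).$$

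*A classical circuit with $n$ bits needs depth $\Omega(2^d/(n2^n))$.*

**Proof.** Both lower bounds follow from Theorem 1. For the upper bound, let $J=2^h$ be the largest power of two not exceeding $\varepsilon d/20$. Put $m=n-3$ and $r=d-2m-h$. Then $h\le m$, and for large $d$,

$$r-m\ge3\varepsilon d-\log_2d\ge36J+16.$$

Use Lemma 4 with the index $j$ given by $h$ input bits. To apply $R_Y(\pm\pi u_j)$, map $|w\rangle$ to the all-zero state and write $j$ in the address register. Rotate the signal conditionally on $j$, erase $j$, and restore $|w\rangle$. This takes two layers in place of one. The depth is $O(2^r)=O(2^d/(J4^n))$. □

The inputs need not fill a cube. The following reduction uses a cascade of hash tables, in the spirit of Bloomier filters [22].

**Corollary 3 (Arbitrary training sets).** *Let $n\ge3$. For any $N$ distinct points of $\{0,1\}^d$, some $n$-qubit architecture realizes all their labellings without error, and uploads each feature*

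$$n_i=O\big(N/4^n+\sqrt{N/2^n}+\log(2N)\big)$$

*times.*

**Proof.** Let $D_1$ be the set of points. Given a nonempty $D_k$, choose $p_k$ with $2|D_k|\le2^{p_k}<4|D_k|$. For a linear map $h_k:\mathbb F_2^d\to\mathbb F_2^{p_k}$, let $D_{k+1}$ consist of the points of $D_k$ that share their image with another point of $D_k$. A random linear map identifies two given points with probability $2^{-p_k}$. We can therefore fix $h_k$ with $|D_{k+1}|\le|D_k|/2$. There are at most $\log_2(2N)$ rounds.

Given labels $(-1)^z$, we construct Boolean functions $z_k$ with $\bigoplus_kz_k(h_k(\vec x))=z(\vec x)$ on $D_1$. Set $z_k=0$ outside $h_k(D_k\setminus D_{k+1})$. A point of $D_k\setminus D_{k+1}$ then receives no contribution from $z_l$ for $l<k$, and it has its own free entry in $z_k$. The equations can thus be solved in decreasing order of $k$.

Concatenate the circuits from the proof of Theorem 3 that apply $Z^{z_k}$, and evaluate them at $h_k(\vec x)$. Up to fixed unitaries and a phase, each encoding layer becomes $\prod_iP_i^{x_i}$, where $P_i$ is a tensor product of copies of $X$ and $I$. Each $P_i\ne I$ is unitarily conjugate to $Y$ on one qubit. So each layer costs at most one upload of each feature. Summing (9) over the rounds gives the bound. □

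The resources counted here are memory and access to the data. A trainable layer may need order $4^n$ elementary gates, and the classical model has the same freedom. We claim no advantage in running time, and the constructions assume noiseless gates.

### 4.2. Relation to the previous results

When the width is unrestricted, the numbers $n_i$ are the only limit on capacity. The bound of [3] then has the following finite-shot form.

**Proposition 1 (Unrestricted width).** *Let $D=\prod_i(n_i+1)$. An architecture with these upload numbers $\gamma$-shatters at most $512D/\gamma^2$ points. Some encoding-first architecture with these upload numbers $1$-shatters $D$ points.*

**Proof.** The state (1) is linear in the vector $v(\vec x)$ of the $D$ products

$$\prod_i\cos^{k_i}(\pi x_i/2)\sin^{n_i-k_i}(\pi x_i/2),\qquad 0\le k_i\le n_i.$$

Hence $(1+f_\theta)/2=v^\dagger Q_\theta v$ for a positive semidefinite matrix $Q_\theta$.

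Let $v_1,\dots,v_N$ correspond to a $\gamma$-shattered set. Change coordinates on their span so that $\sum_jv_jv_j^\dagger=I$. Then $\operatorname{Tr}Q_\theta\le N$ for all $\theta$, and $\sum_j\|v_j\|^2\le D$. The set $\mathcal I=\{j:\|v_j\|^2\le2D/N\}$ has at least $N/2$ elements.

Kyng, Luh and Song [23, Corollary 1.6] proved that, for any finite family of vectors $v_j$, there are signs $y_j$ with

$$\Big\|\sum_jy_jv_jv_j^\dagger\Big\|\le4\Big\|\sum_j(v_jv_j^\dagger)^2\Big\|^{1/2}.$$

For the family indexed by $\mathcal I$, the right side is at most $4\sqrt{2D/N}$. Let $\theta_\pm$ realize the labels $\pm y$ on $\mathcal I$. Then

$$\frac{\gamma N}2\le\operatorname{Tr}\Big[(Q_{\theta_+}-Q_{\theta_-})\sum_{j\in\mathcal I}y_jv_jv_j^\dagger\Big]\le8N\sqrt{2D/N},$$

which gives the upper bound.

For the lower bound, give feature $i$ its own $n_i$ qubits. Prepare them in a uniform superposition of $n_i+1$ eigenvectors of the sum of their $Y$ operators, one for each eigenvalue. At the inputs $x_i=-1+2j/(n_i+1)$, $0\le j\le n_i$, the encoded states are orthonormal Fourier vectors. The $D$ product states are therefore orthonormal. With one extra qubit, a final unitary can assign them any labels. □

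For $n_i=1$, the bounds in [3] are $2d+1$ and $3^d$. Proposition 1 shows that the largest capacity at constant margin is $\Theta(2^d)$. It also shows that, at constant margin and fixed upload numbers, re-uploading gains at most a constant factor when qubits are free. Its benefit appears when qubits are scarce.

### 4.3. The shallow regime

For $L\ll\gamma^22^n$ we have not proved that the first term of (4) is optimal. We can prove a bound of that order for training rules that depend stably on the labels. The proof uses Stein's identity [24].

**Proposition 2 (Stable training rules).** *Fix an architecture and points $\vec x_1,\dots,\vec x_N$. Let $g\mapsto\theta(g)$ be a continuously differentiable map, with bounded derivative, from real label vectors to parameters. Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^N$. Suppose that the directional derivatives satisfy $\mathbb E\|\partial_hU_t(g)\|^2\le\sigma^2$ for all $t$. If*

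$$\frac1N\,\mathbb E\sum_jg_jf_{\theta(g)}(\vec x_j)\ge\gamma>0,$$

*then $N\le4\sigma^2\,2^n(L+1)^2/\gamma^2$.*

**Proof.** Put $F_j(g)=f_{\theta(g)}(\vec x_j)$. Gaussian integration by parts gives

$$\mathbb E\sum_jg_jF_j=\mathbb E\sum_j\partial_jF_j=\mathbb E\sum_jh_j\,\partial_hF_j.$$

Differentiating (1) gives $\partial_hF_j=2\operatorname{Re}\sum_t\langle\chi_{jt}|\partial_hU_t|\psi_{jt}\rangle$, with unit vectors $\chi_{jt},\psi_{jt}$ that do not depend on $h$. The matrix $H_t=\sum_jh_j|\psi_{jt}\rangle\langle\chi_{jt}|$ has expected squared Frobenius norm $N$. That of $\partial_hU_t$ is at most $2^n\sigma^2$. By the Cauchy–Schwarz inequality,

$$\gamma N\le2\sum_t\mathbb E\big|\operatorname{Tr}(H_t\,\partial_hU_t)\big|\le2(L+1)\sigma\sqrt{2^nN}.\qquad\square$$

This does not bound $d_\gamma$ itself, because the parameters in a shattering may be very sensitive to the labels.

### 4.4. Approximation-estimation trade-off considerations

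On the approximation side, Corollary 2 shows that each added qubit divides the necessary depth by four, up to an overall constant factor. By (3), the corresponding classical rate is essentially at most two per bit.

This gain has a statistical cost. Take the uniform distribution on a $\gamma$-shattered set of $N$ points, with random labels. Some circuit classifies it perfectly with margin $\gamma$. Any learner that sees at most $N/2$ examples still has expected error at least $1/4$, because the unseen labels are independent of its data.

For $L\ge2^{(1+\varepsilon)n}$, Theorem 2 therefore forces $\Omega(4^nL\log L)$ examples in the worst case, even with margin $1/2$. This matches the order given by the VC bound (2) at constant accuracy. Finite readout reduces the worst-case sample complexity of encoding-first circuits, but it gives deep re-uploading circuits at most a constant-factor reduction.

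## 5. Conclusion

Re-uploading layers can add their small matrix entries coherently. The resulting capacity bound is quadratic in the depth until it reaches the number of parameters, while classical capacity is at most linear in the depth. This determines the finite-shot capacity up to a logarithm for $LS\ge2^n$, and up to a constant for $L\ge2^{(1+\varepsilon)n}$. It also gives exact quantum branching programs of size $O(d\,2^{2d/3})$ for all Boolean functions.

The main open question is whether $2^nL^2/\gamma^2$ is an upper bound, up to logarithms, without the stability assumption. A positive answer would show that the exponent $2/3$ is optimal for an architecture computing all Boolean functions, whereas parameter counting only gives $1/2$. It is also open how much of the gain survives gate noise.
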